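\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\eps}{\epsilon}

\title{Resolving Unidentifiability in Inverse Reinforcement Learning\\ with a Weak, Local Experimenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amin and Singh showed that an omnipotent experimenter, free to install any dynamics on $d$ states, recovers the state reward of an optimal agent to accuracy $\eps$ from $O(\log(d/\eps))$ environments. We show that very little of this power is needed. Take any known environment and any connected undirected graph on its states. Suppose that an exactly optimal agent has a spare switch with $k\ge2$ settings, and that the experimenter decides only how each setting pushes the agent along an edge, with probability at most $\eta$ per step. If the graph has a Hamiltonian path, as a grid does, a randomized learner identifies every nonconstant reward, up to shift and positive scale, from $\log_k(1/\eps)+O(\log(d/\eta))$ experiments, for fixed discount and confidence. On an arbitrary connected graph that contains the environment's own transitions, the optimal number of experiments is $\Theta(\beta\log(1/\eps))$ as $\eps\to0$, for a fixed action set. Here $\beta$ is the largest number of components left by deleting one state. Finally, we show that maze walls cannot identify every reward, even when they are randomized. Randomized walls do identify every reward whose nearby values are well separated, using logarithmically many mazes.
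\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) asks for the reward function of an agent that is seen to act optimally \cite{ng}. A single environment rarely determines the answer. Amin and Singh \cite{as} proposed to remove the ambiguity by experiment: the learner changes the dynamics and watches the agent adapt. When all dynamics are available, they identify a reward on $d$ states to accuracy $\eps$ with $O(\log(d/\eps))$ experiments.

Their algorithm offers every state a lottery between the best and the worst state in the world, so it must be able to teleport the agent. They regarded this as unrealistic and turned to restricted experimenters, such as a psychologist who builds mazes. There their guarantee compares the volume of rewards eliminated by a greedy rule with that eliminated by the best rule. It leaves open whether an experimenter who respects the geometry of the world can identify the reward, and at what cost.

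There are reasons to expect a high cost. A reward at distance $D$ reaches a decision only after being multiplied by $\gamma^D$, where $\gamma$ is the discount factor. Distant states must therefore be compared through the states between them. Those states may all have the same reward, or differ on wildly different scales, and the experimenter has no known payment to use as a yardstick.

Our first contribution is to show that these obstacles cost almost nothing. We consider a \emph{local experimenter}, who is given an arbitrary known environment and a connected undirected graph $G$ on its states. Besides its ordinary actions, the agent has a spare switch with $k\ge2$ settings. The experimenter controls only the effect of the switch, which is a push along an edge of $G$ with probability at most $\eta$. As in \cite{as}, rewards depend on the state and the agent is exactly optimal. If $G$ has a Hamiltonian path, then for fixed discount and confidence a randomized learner needs only
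\[
\log_k(1/\eps)+O(\log(d/\eta))
\]
experiments, for \emph{every} nonconstant reward (Theorem~\ref{thm:tree}). The key fact is that a small random drift makes the value differences across adjacent edges polynomially comparable, however degenerate the reward is.

Our second contribution is to determine the rate on every graph. Let $\beta$ be the largest number of components left by deleting one vertex of $G$. The coefficient of $\log_k(1/\eps)$ is at most $\beta$ (Theorem~\ref{thm:ear}). If the environment's own transitions follow $G$, this is optimal up to a factor that depends only on the number of actions (Theorem~\ref{thm:lower}). When the switch is the agent's only choice, we obtain the order $\beta\log(1/\eps)$ with an additive overhead of only $\beta$ times a polylogarithm (Theorem~\ref{thm:polylog}). In that case, on any graph without a cut vertex, omnipotence can lower the leading coefficient at best from $1$ to $1-2/d$.

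Our third contribution concerns the mazes of \cite{as}, where the experimenter can block the agent but never push it. Blocking cannot identify every reward, even if walls let the agent through with chosen probabilities (Theorem~\ref{thm:nomaze}). Such walls do identify, with logarithmically many mazes, all rewards whose values are well separated within each $2\times2$ square (Theorem~\ref{thm:maze}).

\paragraph{Most Closely Related Work}
The model of repeated experimentation and the notion of identification are those of \cite{as}. Amin, Jiang and Singh \cite{ajs} identify rewards from $O(\log(1/\eps))$ freely chosen tasks, and also give guarantees under fixed dynamics. Their learner may add known task rewards, which provide the yardstick that ours lacks. Kleine B\"uning, George and Dimitrakakis \cite{bgd} prove that ideal environments for learning a reward exist. Kleine Buening, Villin and Dimitrakakis \cite{bvd} select environments from a restricted set and evaluate the selection empirically.

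For entropy-regularized agents, identification and transfer across environments are studied in \cite{cao,rolland,sk}, and Villin et al.\ \cite{villin} prove sample bounds for choosing dynamics from a finite set. A regularized policy reveals value differences as numbers, while an optimal policy reveals only inequalities. We know of no earlier logarithmic bound for identifying every reward of an optimal agent through local changes of dynamics.

Several of our tools are borrowed. The search in Lemma~\ref{lem:measure} uses the quadratic scoring rule \cite{savage}. Gortler, Gotsman, Liu and Thurston \cite{gortler} proved that a generic function on a $2$-connected graph is determined, up to an affine map, by its affine shape on each neighborhood. Theorem~\ref{thm:ear} uses a quantitative form of this fact. Lemma~\ref{lem:response} follows the approach of Cheung and Cucker \cite{cc} to componentwise condition numbers. Appendix~\ref{app:polylog} also uses low points \cite{tarjan} and heavy children \cite{st}.

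\section{Setting and Preliminaries}

There is a set $S$ of $d\ge3$ states, a known discount $\gamma\in(0,1)$, and an unknown nonconstant reward $R\in\mathbb R^d$. An environment assigns a row-stochastic matrix $P_a$ to each action. Its optimal value is the solution of $V=R+\gamma\max_aP_aV$. A policy is optimal if it selects a maximizing action at every state. In an \emph{experiment}, the learner chooses an environment and observes an optimal policy. Ties may be broken adversarially.

We write $\|\cdot\|$ for the supremum norm and $\osc(F)=\max F-\min F$. Behavior is unchanged by shifts and positive scalings of $R$, so the target is the canonical form $[R]=(R-\min R)/\osc(R)$ of \cite{as}. Throughout, $\eps,\delta\in(0,1/2]$.

\begin{defn}
A learner \emph{$(\eps,\delta)$-identifies} rewards if, for every nonconstant $R$ and every way of breaking ties, its output $\hat R$ satisfies $\|[\hat R]-[R]\|\le\eps$ with probability at least $1-\delta$.
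\end{defn}

Let $G$ be a connected undirected graph on $S$. A stochastic matrix $Q$ is \emph{local} if $Q(s,u)>0$ only when $u=s$ or $u$ is adjacent to $s$.

\begin{defn}
Fix a known \emph{base environment} $B_1,\dots,B_m$, an integer $k\ge2$, and a strength $\eta\in(0,1]$. The agent's actions are pairs $(a,b)$ of an ordinary action $a\le m$ and a switch setting $b\le k$. In each experiment the \emph{local experimenter} chooses local matrices $Q_1,\dots,Q_k$, and the dynamics are
\[
P_{(a,b)}=(1-\eta)B_a+\eta Q_b .
\]
\end{defn}

The case $m=1$ already covers three natural experimenters.
\begin{itemize}
\item If $G$ is complete and $\eta=1$, we have the omnipotent experimenter of \cite{as}.
\item If $G$ is a grid and $B_1=I$, we have a fully walled maze whose walls leak with probability at most $\eta$, in directions that may depend on the action.
\item If $G$ is a grid and $B_1$ is a random move, we have a slippery gridworld in which the experimenter only randomizes which move (or stay) each command triggers.
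\end{itemize}
Something like the switch is needed if perturbations are to be arbitrarily small. When $R$ has a unique optimal policy in an environment, that policy remains optimal for all nearby rewards in all nearby environments.

Our bounds use two parameters,
\[
\beta=\max_{s\in S}\#\{\text{components of }G-s\},\qquad
\kappa=\frac{24\,d^6}{\delta\,\eta\,\gamma(1-\gamma)} .
\]
Constants hidden by $O(\cdot)$ are absolute.

An \emph{arc} $e=(s,u)$ is an edge with a direction. It \emph{leaves} $s$, and the gradient of a function along it is $\nabla_eF=F(u)-F(s)$. A \emph{drift} $q$ gives each arc a probability $q_e$, with total at most $1$ on the arcs leaving each state. It defines a local matrix and an operator by
\[
(Q^qF)(s)=F(s)+\sum_{e\text{ leaving }s}q_e\nabla_eF,\qquad
T_qF=\gamma\max_a\big((1-\eta)B_a+\eta Q^q\big)F .
\]
The operator $T_q$ is $\gamma$-Lipschitz, and $T_q(\alpha F+c)=\alpha T_qF+\gamma c$ for constants $\alpha>0$ and $c$. Let $v^q$ solve $v^q=R+T_qv^q$. This is the optimal value when every switch setting has the effect $Q^q$. It is nonconstant because $R$ is, and $\osc(v^q)\le\osc(R)/(1-\gamma)$.

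\section{On Identification from Local Choices}

The learner will measure the value $v^q$ for a drift of its own choosing. This suffices, because the Bellman equation turns a value back into a reward.

\begin{lem}\label{lem:decode}
Let $v=v^q$. Suppose that $\|\hat v-v\|\le(\eps/\kappa)\osc(v)$ after some shift and positive scaling of $\hat v$. Then $\hat R=\hat v-T_q\hat v$ satisfies $\|[\hat R]-[R]\|\le\eps$.
\end{lem}
\begin{proof}
Shifting and scaling $\hat v$ does not change $[\hat R]$, so we may assume that this has been done. Then $\|\hat R-R\|\le2\|\hat v-v\|\le(\eps/4)\osc(R)$. Normalize so that $R=[R]$. Then $\hat R-\min\hat R$ is within $\eps/2$ of $R$. It is also within $\eps/2$ of $[\hat R]$, since it equals $\osc(\hat R)[\hat R]$ and $|\osc(\hat R)-1|\le\eps/2$.
\end{proof}

A choice at one state can reveal only ratios of nearby gradients. To join such ratios across the graph, we need them to be neither huge nor tiny. Let the \emph{random drift} have independent coordinates, each uniform on $[\frac1{2d},\frac1{2d}+\frac1{2d^2}]$. Its total at each state is less than $1/2$.

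\begin{lem}\label{lem:drift}
Fix any base environment and any nonconstant $R$. With probability at least $1-\delta/3$, the value $v=v^q$ of the random drift satisfies
\begin{equation}\label{eq:good}
|\nabla_ev|\le\kappa\,|v(s)-v(w)|\quad\text{for all states $s\ne w$ and all arcs $e$ leaving $s$.}
\end{equation}
In that case $0<\osc(v)\le\Lambda|v(s)-v(w)|$ for all $s\neq w$, where $\Lambda=\kappa^{d+2}$.
\end{lem}
\begin{proof}
Fix $s,w,e$. Suppose that two drifts $q,q'$ differ only in coordinate $e$, and that their values $v,v'$ both violate \eqref{eq:good} for this triple. Put $U=v'-v$ and $\mu=\max(|\nabla_ev|,|\nabla_ev'|)>0$. The two violations give $|U(s)-U(w)|<2\mu/\kappa$.

The operators $T_q$ and $T_{q'}$ agree at every state $u\ne s$, so $|U(u)|\le\gamma\|U\|$ there. Hence $|U(s)|=\|U\|$ and $|U(s)-U(w)|\ge(1-\gamma)\|U\|$. At $s$ we have
\[
U(s)=(T_{q'}v'-T_{q'}v)(s)+\gamma\eta\,(q'_e-q_e)\nabla_ev .
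\]
This identity, and the one with $q$ and $q'$ exchanged, give $\gamma\eta|q'_e-q_e|\,\mu\le2\|U\|$. Combining the three estimates,
\[
|q'_e-q_e|<\frac4{\kappa\gamma\eta(1-\gamma)}=\frac{\delta}{6d^6}.
\]
Given the other coordinates, the violating values of $q_e$ therefore have probability at most $\delta/(3d^4)$. A union bound over at most $d^3$ triples proves the first claim.

By \eqref{eq:good}, the gradients on two edges that share a vertex are within a factor $\kappa$ in absolute value. By connectivity, any two gradients are within a factor $\kappa^d$. For an arc $e$ leaving $s$ we get $\osc(v)\le d\kappa^d|\nabla_ev|\le\Lambda|v(s)-v(w)|$.
\end{proof}

Next we show that all states can measure a ratio at the same time. Call a drift \emph{regular} if its coordinates are at least $1/(2d)$, its total at each state is at most $3/4$, and $0<|\nabla_fv^q|\le2\kappa|\nabla_ev^q|$ whenever $e$ and $f$ leave the same state. A random drift that satisfies \eqref{eq:good} is regular.

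\begin{lem}\label{lem:measure}
Let $q$ be regular, $v=v^q$ and $\tau\in(0,1)$. Assign to each state at most one pair $(e,f)$ of distinct arcs leaving it. Then $\log_k(1/\tau)+O(\log\kappa)$ experiments reveal, for all the pairs, the sign of $\nabla_ev$ and the ratio $\rho=\nabla_fv/\nabla_ev$ to relative error $\tau$.
\end{lem}
\begin{proof}
Let $\nu=\tau\kappa^{-2d-6}$. Each matrix $Q_b$ below is obtained from $Q^q$ by changing the drift at each state by at most $8\kappa^2\nu$ in total, so it is stochastic and local. The Bellman operator of such an experiment moves $v$ by at most $8\kappa^2\nu\osc(v)$. Its optimal value $V$ thus satisfies $\|V-v\|\le8\kappa^2\nu\osc(v)/(1-\gamma)$.

Regularity gives $\osc(v)\le d(2\kappa)^d\min_e|\nabla_ev|$. Every gradient of $V$ therefore agrees with that of $v$ to relative error $\tau\kappa^{-3}$. In particular the signs agree, and $\tilde\rho=\nabla_fV/\nabla_eV$ lies in the interval $Z=[\rho-\frac\tau{4\kappa},\rho+\frac\tau{4\kappa}]$. The agent's setting at $s$ maximizes $(Q_bV)(s)$, whatever its ordinary action is.

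In the first experiment, setting $1$ raises $q_e$ by $\nu$ and the other settings lower it by $\nu$. This reveals the sign $\chi$ of $\nabla_ev$.

For each pair, now maintain an interval $I$, initially $[-2\kappa,2\kappa]$. Split $I$ into $k$ equal closed pieces with midpoints $z_1,\dots,z_k$. Let setting $b$ add $2\chi\nu z_b$ to $q_f$ and $-\chi\nu z_b^2$ to $q_e$. Then
\[
(Q_bV)(s)=(Q^qV)(s)+\nu|\nabla_eV|\,\big(\tilde\rho^2-(\tilde\rho-z_b)^2\big).
\]
So the agent selects a piece that contains the point of $I$ nearest to $\tilde\rho$. Replace $I$ by this piece. If $Z$ meets $I$, then $Z$ contains that nearest point, because $\tilde\rho\in Z$. By induction $Z$ always meets $I$.

After $\lceil\log_k(16\kappa^2/\tau)\rceil$ rounds, $I$ has length at most $\tau/(4\kappa)$. Its points are then within $\tau/(2\kappa)\le\tau|\rho|$ of $\rho$.
\end{proof}

We call one application of Lemma~\ref{lem:measure} a \emph{batch}. Its first experiment needs only the arc $e$, so a single sign can also be measured alone.

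\section{Local Experimenter Setting}

Each learner in this section runs a number of experiments that is fixed in advance. If one of its random choices is bad, its output may be arbitrary.

\subsection{Local Identification Algorithm}

Take a spanning tree of $G$ with maximum degree $\Delta$, and root it at a leaf.
\begin{enumerate}
\item Draw the random drift $q$, and put $\tau=\eps/\kappa^2$.
\item At every state other than the root, measure the ratio of the gradient toward each child to the gradient toward the parent. Measure the sign of the gradient at the root.
\item Give the gradient at the root absolute value $1$. Multiply ratios down the tree to estimate the other gradients, and add these to obtain $\hat v$.
\item Return $\hat R=\hat v-T_q\hat v$.
\end{enumerate}

\begin{thm}\label{thm:tree}
Suppose that $G$ has a spanning tree of maximum degree $\Delta$. For every base environment, the local experimenter $(\eps,\delta)$-identifies rewards with
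\[
(\Delta-1)\log_k(1/\eps)+O(\Delta\log\kappa)
\]
experiments. If $G$ has a Hamiltonian path, this is $\log_k(1/\eps)+O(\log\kappa)$.
\end{thm}
\begin{proof}
Step 2 takes $\Delta-1$ batches. Assume \eqref{eq:good}. Up to one common positive factor, every tree gradient is estimated to relative error $(1+\tau)^d-1\le2d\tau$. After scaling and shifting, $\|\hat v-v\|\le2d^2\tau\osc(v)\le(\eps/\kappa)\osc(v)$. Lemma~\ref{lem:decode} finishes the proof.
\end{proof}

\subsection{Arbitrary Graphs}

A state of high degree makes only one choice per experiment, so it slows down the algorithm above. Its work can be handed to other states whenever a path leads around it.

\begin{thm}\label{thm:ear}
For every connected $G$ and every base environment, the local experimenter $(\eps,\delta)$-identifies rewards with $\beta\log_k(1/\eps)+O(\beta d^2\log\kappa)$ experiments.
\end{thm}
\begin{proof}
Draw the random drift and assume \eqref{eq:good}. We assign measurements by growing a connected set $X$ from an edge $\{s_0,s_1\}$, whose sign we measure. While $X\ne S$, take a component $C$ of $G-X$.
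\begin{itemize}
\item[(i)] If $C$ has distinct neighbors $x,y\in X$, take a path from $x$ to $y$ whose interior is nonempty and lies in $C$. Each interior state measures the ratio of its two arcs on the path, and joins $X$.
\item[(ii)] Otherwise $C$ has a single neighbor $x\in X$, and is a component of $G-x$. Choose neighbors $s\in C$ and $y\in X$ of $x$. The state $x$ measures the ratio of $(x,s)$ to $(x,y)$, and $s$ joins $X$.
\end{itemize}
Each state receives at most one measurement of type (i). When $x$ enters $X$, some component of $G-x$ already meets $X$, and each step of type (ii) at $x$ reaches a new one. So $x$ receives at most $\beta-1$ measurements of type (ii), and $\beta$ batches suffice. Run them with $\tau=\eps\Lambda^{-2d-4}$.

Normalize $v$ so that $v(s_0)=0$ and $|v(s_1)|=1$. Then $1\le\osc(v)\le\Lambda$. Every new state $s$ satisfies
\[
v(s)=v(x)+\theta\,(v(y)-v(x)),\qquad|\theta|\le\Lambda,
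\]
and we define $\hat v(s)$ by the same formula with estimates in place of true values.

In case (ii), $\theta$ is measured directly. In case (i), $\theta$ is a quotient of two sums of gradients along the path. Up to a common factor, each of these gradients is known to relative error $2d\tau$. Both sums are thus perturbed by at most $2d^2\tau\osc(v)\le2d^2\tau\Lambda|v(y)-v(x)|$. In both cases $|\hat\theta-\theta|\le8d^2\tau\Lambda^2\le\tau\Lambda^3$.

If $E$ bounds the error of $\hat v$ on $X$ before a step, then $\Lambda^2E+\tau\Lambda^4$ bounds it afterwards. There are fewer than $d$ steps, so the final error is at most $\tau\Lambda^{2d+3}\le\eps/\kappa$. Lemma~\ref{lem:decode} applies.
\end{proof}

The additive term is polynomial in $d$ because the sum of the gradients along a path may nearly cancel. When $m=1$ we can avoid such sums. The learner changes the drift slightly and sees how a ratio responds. The size of the response tells it the scale of one branch relative to the rest of the graph.

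\begin{thm}\label{thm:polylog}
Let $m=1$. For every connected $G$ and every base environment, the local experimenter $(\eps,\delta)$-identifies rewards with $O\big(\beta(\log_k(1/\eps)+\log d\cdot\log\kappa)\big)$ experiments.
\end{thm}

The proof is in Appendix~\ref{app:polylog}.

\subsection{Lower Bounds}

The work of a cut vertex cannot be handed to other states.

\begin{thm}\label{thm:lower}
Suppose that a learner $(\eps,1/2)$-identifies rewards with $n$ experiments, in environments with $K\ge2$ actions. Then
\[
n\ge\Big(1-\frac2d\Big)\log_K\frac1{3\eps}-1 .
\]
If all the transition matrices in its experiments are local, then also
\[
n\ge(\beta-1)\log_K\frac{1-\gamma}{3\eps}-1 .
\]
\end{thm}
\begin{proof}
Let the agent always choose its lowest-numbered optimal action. Consider a finite family of canonical rewards that are pairwise at least $3\eps$ apart. Once the learner's random bits are fixed, each transcript gives a correct answer for at most one member. For some choice of bits the learner is correct on half of the family, so there must be at least that many transcripts.

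For the first bound, give two states the rewards $0$ and $1$. Let the others range over a grid of spacing $3\eps$ in $[0,1]$. There are at least $(3\eps)^{-(d-2)}$ rewards and at most $K^{dn}$ transcripts.

For the second, let $G-c$ have components $C_1,\dots,C_\beta$. Put $R(c)=0$ and $R=r_i$ on $C_i$. Here $r_1=1$, and the other $r_i$ range over the points $1,1-3\eps,\dots$ of $(\gamma,1]$. There are at least $(\frac{1-\gamma}{3\eps})^{\beta-1}$ such rewards.

Fix a local environment. Let $H$ be the hitting time of $c$, and let $\psi(s)$ be the minimum over policies of $\mathbb E_s[\gamma^H]$. An agent in $C_i$ earns $r_i$ per step until time $H$. Since $V(c)\le\gamma/(1-\gamma)<r_i/(1-\gamma)$,
\[
V(s)=\frac{r_i}{1-\gamma}-\Big(\frac{r_i}{1-\gamma}-V(c)\Big)\psi(s)\qquad(s\in C_i\cup\{c\}),
\]
and the bracket is positive. The optimal actions at $s\in C_i$ are therefore the minimizers of $(P_a\psi)(s)$, for every reward in the family. Only the action at $c$ can vary, so there are at most $K^n$ transcripts.
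\end{proof}

\begin{cor}
Suppose that the base matrices are local. Fix all parameters except $\eps$, and let $n^*(\eps)$ be the least number of experiments with which the local experimenter $(\eps,\delta)$-identifies rewards. Then $n^*(\eps)=\Theta(\beta\log(1/\eps))$ as $\eps\to0$, with constants that depend only on $m$ and $k$. If $m=1$, then
\[
\max\Big\{\beta-1,\;1-\frac2d\Big\}-o(1)\le\frac{n^*(\eps)}{\log_k(1/\eps)}\le\beta+o(1),
\]
and if $G$ is also a tree the ratio tends to $\beta-1$.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:ear} and \ref{thm:lower}, using $K=mk$ and $\max\{\beta-1,1-2/d\}\ge\beta/3$. For a tree, apply Theorem~\ref{thm:tree} with $\Delta=\beta$.
\end{proof}

It also matters that edges can be used in both directions. Suppose that the agent can only stay or advance along the directed cycle $1\to2\to3\to1$. Let $R=(0,r,1)$ with $0<r<1-\gamma$. If an optimal action at $s$ advances with probability $p$, the Bellman equation reads
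\[
(1-\gamma+\gamma p)\,(V(s+1)-V(s))=(1-\gamma)V(s+1)-R(s).
\]
The right side is positive for $s=1,2$ and negative for $s=3$. So all these rewards have the same optimal policies in every such environment.

\subsection{Trajectory Observations}

The omnipotent algorithm of \cite{as} uses absorbing states, so one trajectory does not reveal the policy. Our experiments keep the agent moving.

\begin{cor}
Theorems~\ref{thm:tree}--\ref{thm:polylog} remain true if each experiment shows a single trajectory, from any start, that is followed until it has visited every state. This happens almost surely. If $m=1$ and $B_1$ is symmetric, the expected length of each trajectory is $O(d^3/\eta)$.
\end{cor}
\begin{proof}
In all our experiments, $Q_b(s,u)$ is between $1-1/d$ and $1+2/d$ times $1/(2d)$ on every arc. The agent's chain $P$ is therefore irreducible, which proves the first two claims.

In the symmetric case, the off-diagonal entries of $P$ are within the same factors of those of a symmetric irreducible chain. The Markov chain tree theorem \cite{at} says that the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of their $d-1$ transition probabilities. All stationary probabilities of $P$ are thus within a factor $e^3$ of each other, and mean return times are $O(d)$.

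For an arc $(s,u)$, the mean return time to $s$ is at least $P(s,u)$ times the mean time to go from $u$ to $s$. The latter is therefore $O(d^2/\eta)$. Summing around a spanning tree gives the bound.
\end{proof}

\section{Maze Experimenter Setting}

We return to the setting in which Amin and Singh ran their simulations. The states are the cells of a rectangular grid with both sides at least $2$, and the agent may stay or try one of four moves. We strengthen their experimenter by replacing walls with \emph{doors}. Each edge gets a probability $p\in[0,1]$, the same in both directions. An attempt to cross succeeds with probability $p$ and otherwise leaves the agent in place. Ordinary mazes have $p\in\{0,1\}$.

\begin{thm}\label{thm:nomaze}
If $\eps,\delta<1/2$, no learner $(\eps,\delta)$-identifies rewards from mazes with doors, however many it uses.
\end{thm}
\begin{proof}
Take nonadjacent cells $x,y$. Let $R_r$ equal $0$ at $x$, $r\in[0,1)$ at $y$, and $1$ elsewhere. Away from $x$ and $y$, an action is optimal exactly when it cannot lead to $x$ or $y$. At $x$ and $y$, an action is optimal exactly when it maximizes the probability of leaving. Neither condition involves $r$. So the learner's output can have the same distribution under $R_0$ and $R_r$. When $r>2\eps$, no output is correct for both.
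\end{proof}

On the same grid, pushes of any strength $\eta>0$ identify these rewards by Theorem~\ref{thm:tree}. Doors suffice if ties are excluded. Call $R$ \emph{$\sigma$-separated} if the rewards of any two cells in a common $2\times2$ square differ by at least $\sigma\osc(R)$.

\begin{thm}\label{thm:maze}
Given $\sigma\in(0,1)$, a deterministic learner uses $O(\log\frac d{\sigma\gamma\eps})$ mazes with doors and achieves $\|[\hat R]-[R]\|\le\eps$ for every nonconstant $\sigma$-separated reward.
\end{thm}

The proof is in Appendix~\ref{app:maze}. Independent uniform rewards are $\sigma$-separated with probability $1-O(d\sigma)$. For such rewards and fixed $\gamma$, the bound is again $O(\log(d/\eps))$ with high probability.

\section{Conclusions}

Logarithmic identification does not depend on teleporting the agent. Given a spare switch, it survives when the experimenter can only add faint pushes along the edges of a grid, on top of any known environment. When all movement follows a connected undirected graph, the cost of each further digit of accuracy is governed by its cut vertices. Blocking moves, by contrast, cannot identify every reward.

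Our results rely on exact optimality. The value gaps to which the agent responds can be exponentially small in $d$, and we make no claim about noisy agents. Three quantitative questions remain open: whether the term $\log d$ is necessary, where the leading coefficient lies between $\beta-1$ and $\beta$, and whether Theorem~\ref{thm:polylog} holds for $m>1$.

\appendix

\section{Proof of Theorem~\ref{thm:polylog}}\label{app:polylog}

Let $q$ be the random drift, $P=(1-\eta)B_1+\eta Q^q$ and $N=(I-\gamma P)^{-1}$, so that $v=NR$. Write $g_e=\nabla_ev$. For an arc $f$ and a state $s$, the learner can compute
\[
W_{f,s}=\gamma\eta\,\nabla_fN(\cdot,s).
\]
If $e$ leaves $s$, differentiating $v=NR$ gives $\partial g_f/\partial q_e=W_{f,s}\,g_e$. We first bound these responses from above and from below.

\begin{lem}\label{lem:response}
With probability at least $1-\delta/3$, we have $|\partial g_f/\partial q_e|\le\kappa|g_f|$ for all arcs $e,f$.
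\end{lem}
\begin{proof}
Fix $e,f$ and all coordinates except $q_e$, and let $e$ leave $s$. The variable $q_e$ enters only row $s$ of $I-\gamma P$, and does so affinely. By Cramer's rule $g_f=A/D$, where $A$ and $D=\det(I-\gamma P)$ are affine in $q_e$. Write $A'$ and $D'$ for their slopes. Then $|D'/D|=|W_{e,s}|\le1/(1-\gamma)\le\kappa/2$.

The inequality $|A'|\le\kappa|A|/2$ can fail only on an interval of length $4/\kappa$, which has probability at most $8d^2/\kappa$. When it holds, $|\partial g_f/\partial q_e|\le\kappa|g_f|$. There are at most $d^4$ pairs of arcs, and $8d^6/\kappa\le\delta/3$.
\end{proof}

\begin{lem}\label{lem:det}
Let $x\ne y$. Let $e$ be an arc into $x$ and $f$ an arc into $y$, neither of which leaves $x$ or $y$. Then $|W_{e,x}W_{f,y}-W_{e,y}W_{f,x}|\ge\kappa^{-2}$.
\end{lem}
\begin{proof}
For $\alpha\in\mathbb R^2$ put $F=\alpha_1N(\cdot,x)+\alpha_2N(\cdot,y)$. The vector $F-\gamma PF$ equals $\alpha_1$ at $x$, $\alpha_2$ at $y$, and zero elsewhere. Hence $\|\alpha\|\le2\|F\|$, and $|F|\le\gamma\|F\|$ outside $\{x,y\}$. So $|F|$ attains its maximum at $x$ or $y$, and
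\[
\gamma\eta\max(|\nabla_eF|,|\nabla_fF|)\ge\gamma\eta(1-\gamma)\|F\|\ge\|\alpha\|/\kappa .
\]
The $2\times2$ matrix in the statement therefore has an inverse whose rows have $\ell_1$ norm at most $\kappa$. The determinant of this inverse is at most $\kappa^2$ in absolute value.
\end{proof}

From now on assume \eqref{eq:good} and the conclusion of Lemma~\ref{lem:response}.

\paragraph{The tree.}
Take a depth-first search tree of $G$ with root $r$ and parent map $p$. For notation only, let $p(r)$ be a fixed child of $r$. Write $g_s$ for the gradient along $(s,p(s))$. We will estimate every $g_s$ up to a common positive factor, and we normalize so that $|g_r|=1$.

For $s\neq r$, every edge that leaves the subtree of $s$ ends at a proper ancestor of $s$. Let $\low(s)$ be the endpoint of this kind that is closest to the root. If $\low(s)=p(s)$, the subtree is a component of $G-p(s)$, so each state has at most $\beta$ such children. If $\low(s)\ne p(s)$, define $\nxt(s)$ to be $\low(s)$ when that state is adjacent to $s$. Otherwise let $\nxt(s)$ be a child of $s$ with the same value of $\low$.

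At each state with children, mark one child with the largest subtree as \emph{heavy}. Call $c\ne r$ \emph{remote} if it is not heavy and $\low(c)\ne p(c)$. The \emph{level} $\ell(s)$ is the number of remote states on the path from $r$ to $s$, including $s$. A remote state has at most half the subtree of its parent, so $\ell(s)\le L:=\lfloor\log_2d\rfloor$.

For a remote state $c$, write $x=p(c)$ and $y=\low(c)$. Following $\nxt$ from $c$ leads through the subtree of $c$ to $y$. Let $f$ be the last arc of this route, let $e=(c,x)$, and put $\rho_c=g_f/g_e$. The symbols $x,y,e,f$ always refer to the remote state under discussion. Note that $g_e=g_c$ and $\ell(y)\le\ell(x)=\ell(c)-1$.

\paragraph{The experiments.}
Put
\[
\lambda=\kappa^{-8},\qquad h=\eps\lambda^L\kappa^{-5},\qquad\tau=h^2 .
\]
Draw independent $\xi_s$ uniformly from $[0,1]$, and set $t_s=\lambda^{\ell(s)}\xi_s$. Form a second drift $q'$ by adding $ht_s$ to $q$ on each arc $(s,p(s))$. Primes now denote quantities under $q'$. The learner measures the sign of $g_r$ and, to relative error $\tau$, the following ratios.
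\begin{itemize}
\item[(A)] Under $q$, each state $s$ measures $g_c/g_s$ for every child $c$ that is not remote. This is possible because $g_c=-g_{(s,c)}$. For the child $p(r)$ of the root, the ratio is $-1$.
\item[(B)] Under both $q$ and $q'$, each state $s$ for which $\nxt(s)$ is defined measures the ratio of $(s,\nxt(s))$ to $(s,p(s))$.
\end{itemize}
We check below that $q'$ is regular. There are at most $\beta+3$ batches, and each takes $2\log_k(1/\eps)+O(\log d\log\kappa)$ experiments, as the theorem requires.

Up to a known sign, $\rho_c$ is a product of at most $d$ ratios of type (B). We thus obtain estimates with $|\log(\hat\rho_c/\rho_c)|\le2d\tau$ and $|\log(\hat\rho'_c/\rho'_c)|\le2d\tau$.

\paragraph{The response of a ratio.}
For any arc $j$ put $J_{j,s}=W_{j,s}g_s/g_j$. Then $|J_{j,s}|\le\kappa$ by Lemma~\ref{lem:response}. The identity $v'-v=\gamma N(P'-P)v'$ shows that the numbers $z_j=g'_j/g_j$ satisfy
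\[
z_j=1+h\sum_sJ_{j,s}\,t_s\,z_{(s,p(s))}.
\]
Let $\omega=h\kappa d$. Then $\|z-1\|\le\omega\|z\|$, so $\|z-1\|\le2\omega$. In particular $q'$ is regular. Substituting this bound back, and using $|\log z_j-(z_j-1)|\le(z_j-1)^2$, gives
\[
\Big|\log z_j-h\sum_sJ_{j,s}t_s\Big|\le6\omega^2 .
\]
For remote $c$ define
\[
M_{c,s}=J_{f,s}-J_{e,s},\qquad\phi_c=\sum_sM_{c,s}t_s,\qquad\hat\phi_c=\frac1h\log\frac{\hat\rho'_c}{\hat\rho_c}.
\]
Since $\rho'_c/\rho_c=z_f/z_e$, we have
\begin{equation}\label{eq:phi}
|\hat\phi_c-\phi_c|\le(12\omega^2+4d\tau)/h\le h\kappa^3 .
\end{equation}

Next we show that $\phi_c$ is not too small. By \eqref{eq:good}, $|g_e|\le\kappa|g_x|$ and $|g_f|\le\kappa|g_y|$. Lemma~\ref{lem:det} then gives
\[
|J_{e,x}M_{c,y}-J_{e,y}M_{c,x}|=|W_{e,x}W_{f,y}-W_{e,y}W_{f,x}|\,\frac{|g_xg_y|}{|g_eg_f|}\ge\kappa^{-4}.
\]
So $|M_{c,s}|\ge\kappa^{-5}/2$ for some $s\in\{x,y\}$. The coefficient of $\xi_s$ in $\phi_c$ has absolute value at least $\kappa^{-5}\lambda^{\ell(c)-1}/2=\kappa^3\lambda^{\ell(c)}/2$. Conditioning on the other variables, the event $|\phi_c|<\kappa^2\lambda^{\ell(c)}$ has probability at most $4/\kappa$. With probability at least $1-4d/\kappa\ge1-\delta/3$, it occurs for no remote $c$. Assume this. By \eqref{eq:phi},
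\begin{equation}\label{eq:big}
|\hat\phi_c|\ge\kappa^2\lambda^{\ell(c)}/2\qquad\text{for every remote }c.
\end{equation}

\paragraph{Reconstruction.}
The learner solves the following $d$ linear equations for $(\hat g_s)_{s\in S}$. At the root, $\hat g_r=g_r$, which is a known sign. If $c\ne r$ is not remote, $\hat g_c$ equals $\hat g_{p(c)}$ times the ratio measured in (A). If $c$ is remote,
\[
\hat\phi_c\,\hat g_c=\sum_s\Big(\frac{W_{f,s}}{\hat\rho_c}-W_{e,s}\Big)t_s\,\hat g_s .
\]

To analyze this system, substitute $\hat g_s=(1+w_s)g_s$. Put $\hat M_{c,s}=(\rho_c/\hat\rho_c)J_{f,s}-J_{e,s}$, so that $|\hat M_{c,s}-M_{c,s}|\le4d\tau\kappa$ and $|\hat M_{c,s}|\le3\kappa$. The equations become $w_r=0$ and
\begin{align*}
w_c&=(1+\iota_c)\,w_{p(c)}+\iota_c &&\text{for $c\ne r$ not remote},\\
\hat\phi_c\,w_c&=\sum_s\hat M_{c,s}t_sw_s+\zeta_c&&\text{for $c$ remote}.
\end{align*}
Here $|\iota_c|\le\tau$. The residual $\zeta_c=\sum_s\hat M_{c,s}t_s-\hat\phi_c$ satisfies $|\zeta_c|\le2h\kappa^3$ by \eqref{eq:phi}.

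For any solution, let $E=\max_s\lambda^{\ell(s)}|w_s|$. Since $t_s\le\lambda^{\ell(s)}$, the bound \eqref{eq:big} gives, for remote $c$,
\[
\lambda^{\ell(c)}|w_c|\le\frac2{\kappa^2}\,(3\kappa dE+2h\kappa^3)=\frac{6d}\kappa E+4h\kappa .
\]
For an arbitrary $s$, let $c$ be the last remote state on the path from $r$ to $s$, or $r$ if there is none. Then $\ell(s)=\ell(c)$, and the equations of the first kind give $|w_s|\le2|w_c|+2d\tau$. Hence
\[
E\le\frac{12d}\kappa E+8h\kappa+2d\tau\le\frac E2+9h\kappa .
\]
Applied to the homogeneous system, the same argument gives $E\le E/2$. The system therefore has a unique solution. This solution has $E\le18h\kappa\le h\kappa^2$, and so $|w_s|\le h\kappa^2\lambda^{-L}=\eps\kappa^{-3}$ for every $s$.

Adding the $\hat g_s$ along the tree yields $\hat v$ with $\|\hat v-v\|\le(\eps/\kappa)\osc(v)$ after a shift. Lemma~\ref{lem:decode} completes the proof. We assumed three events, and each fails with probability at most $\delta/3$. \qed

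\section{Proof of Theorem~\ref{thm:maze}}\label{app:maze}

Normalize $\osc(R)=1$ and put $U=(1-\gamma)V$. Describe a door by $\theta=\gamma p/(1-\gamma+\gamma p)$, which ranges over $[0,\gamma]$. Rearranging the Bellman inequality of each action gives
\[
U(s)=R(s)+\max\Big\{0,\ \max_{u\text{ adjacent to }s}\theta_{su}\,(U(u)-R(s))\Big\},
\]
and the optimal actions are the maximizers. Thus $U\ge R$. An optimal move from $s$ to $u$ through a door with $\theta>0$ has $U(u)\ge U(s)$, and the inequality is strict if $U(s)>R(s)$.

The $2\times2$ squares fall into four classes of disjoint squares. We treat the squares of one class in parallel, walled off from each other. Within a square, opening one side at a time shows which end of each side has the higher reward. Choose a corner $w$ that is lower than both of its neighbors $x,y$, and let $o$ be the opposite corner.

A \emph{fork} at $w$ opens $wx$ with $\theta=\gamma z$ and $wy$ with $\theta=\gamma(1-z)$, where $0<z<1$. If $R(o)>R(x)$, it may also open $xo$ fully. Let $X=(1-\gamma)R(x)+\gamma R(o)$ if $xo$ is open, and $X=R(x)$ if not.

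We have $U(x)\ge X$ and $U(y)\ge R(y)$, so $U(w)>R(w)$ and the agent leaves $w$. The function $U$ increases strictly along its route. The agent therefore never turns back, and the branch that it takes has value exactly $X$ or $R(y)$. A move to $x$ thus proves
\[
z\,(X-R(w))\ge(1-z)\,(R(y)-R(w)),
\]
and a move to $y$ proves the reverse inequality. Both gains lie in $[\sigma,1]$. Bisection on $z$ finds $(X-R(w))/(R(y)-R(w))$ to additive error $\iota$ with $O(\log\frac1{\sigma\iota})$ mazes.

Use $R(y)-R(w)$ as the unit for this square. The fork with $xo$ closed measures $\rho_1$, which is $R(x)-R(w)$ in this unit. There are two cases for the last corner.
\begin{itemize}
\item Suppose that $o$ is higher than one of its neighbors, which we name $x$. The fork with $xo$ open measures a ratio $\rho_2$, and $R(o)-R(x)$ is $(\rho_2-\rho_1)/\gamma$ units.
\item Otherwise a fork at $o$ measures $\rho_2=(R(x)-R(o))/(R(y)-R(o))$. Then $R(y)-R(o)$ is $(\rho_1-1)/(\rho_2-1)$ units, and $|\rho_2-1|\ge\sigma$ by separation.
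\end{itemize}
For $\iota\le\sigma/2$, the differences along all four sides are therefore known to within $O(\iota/(\gamma\sigma^3))$ units. Each is at least $\sigma$ units in absolute value, so its relative error is $O(\iota/(\gamma\sigma^4))$.

Neighboring squares share a side, which converts one unit into the other. At most $d$ conversions express any edge difference in a common unit, and at most $d$ additions give any reward. Take $\iota$ to be a sufficiently small constant times $\eps\gamma\sigma^4/d^2$. Then $\|\hat R-R\|\le\eps/4$ after a shift and positive scaling. As in the proof of Lemma~\ref{lem:decode}, this gives $\|[\hat R]-[R]\|\le\eps$. Each class uses four sign tests and two bisections, so the total number of mazes is $O(\log\frac d{\sigma\gamma\eps})$. \qed

\end{document}
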